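\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\itshape Proof of #1:}\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{$L_1$-Based Adaptive Identification with Saturated Observations and Unbounded Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive estimators based on saturated observations are known to attain the Lai--Wei rate $\log\lambda_{\max}/\lambda_{\min}$ when the regressors are bounded and the parameter lies in a known compact set. We remove both restrictions. We construct a two-step $\ell_1$-based algorithm which, for $d$ parameters, stores $O(d^2)$ numbers and uses $O(d^2)$ operations per sample on average. The regressors and thresholds are arbitrary adapted sequences. The noise law is known and satisfies a tail condition that admits Gaussian and Cauchy noise. We prove that the squared errors of the current estimate on all past regressors, truncated at one and weighted according to the true depth of saturation, sum to $O(\log\lambda_{\max})$ almost surely. This gives the Lai--Wei rate for a weighted information matrix, and faster rates in directions where the regressors grow. No estimator satisfies the same bound without the weights or without the truncation. A related bound holds for an unknown, time-varying noise law if the memory restriction is dropped.
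\end{abstract}

\section{Introduction}

A sensor with a limited range reports its input exactly inside that range and returns a constant outside it. Identifying a system from such saturated observations is a basic problem in control, signal processing and econometrics. When the data are produced under feedback, the regressors are in general neither independent nor persistently exciting (PE). The benchmark is then the theorem of Lai and Wei \cite{LW} for least squares with unsaturated outputs:
\begin{equation}\label{LW}
\|\theta-\theta_{n+1}\|^2=O\Big(\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}\Big),\quad\text{a.s.}
\end{equation}
Here $\lambda_{\max}(n)$ and $\lambda_{\min}(n)$ are the extreme eigenvalues of $I+\sum_{k\le n}\phi_k\phi_k\T$. That theorem needs no bound on the regressors $\phi_k$ and no prior bound on the parameter $\theta$.

Unbounded regressors are just as common when the output is saturated. First, the state of a stable linear system driven by Gaussian noise is unbounded. The numerical example of \cite{ZhengGuo} is of this kind. Second, an autoregression censored on one side has its own unbounded output as a regressor. Third, binary choice models with integrated regressors \cite{PP} have regressors that grow polynomially.

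For saturated data, Powell \cite{Powell} proved consistency of the censored least absolute deviation estimator for independent samples. Recursive algorithms with the rate \eqref{LW} were found by Zhang, Zhao and Guo \cite{ZZG} for binary observations and by Zhang and Guo \cite{ZG} for general saturation, and asymptotic efficiency was studied in \cite{ZGeff}. The work closest to ours is that of Zheng and Guo \cite{ZhengGuo}. Their Theorem~1 establishes \eqref{LW} for a two-step weighted least absolute deviation algorithm, and it was extended to quantized outputs in \cite{ZJLG}. These recursive results assume bounded regressors and a known compact set containing $\theta$.

Each restriction has been relaxed in special situations. Li, Shao, Zhang and Zhao \cite{LSZZ} obtain an efficient estimator from binary observations without a prior set, for Gaussian noise and bounded PE regressors. Zhang, Wahlberg and Zhang \cite{ZWZ} allow unbounded trajectories for strongly monotone nonlinearities, a class that excludes saturation. They use a known compact set, and their rate involves normalized regressors and a power of the logarithm larger than one. For the logistic model, Bayesian mixtures give a prediction regret that is logarithmic in the scale of the regressors, at a cost per sample that grows with the horizon \cite{Foster,DCZ}.

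The obstacle in \cite{ZZG,ZG,ZhengGuo} is the adaptation gain. It is the smallest slope of the observation model over all values that $\phi_k\T\theta$ could take. For Gaussian noise this slope decays like $\exp(-c\|\phi_k\|^2)$, even when the sample actually falls inside the observable range. We avoid worst-case slopes altogether. Our contributions are as follows.
\begin{enumerate}
\item We give a projection-free algorithm of fixed memory and prove a bound of Lai--Wei type for arbitrary adapted regressors and thresholds and for every $\theta\in\R^d$ (Theorem~\ref{Th1}). Its leading constant depends only on $d$ and on one constant of the noise. The same analysis recovers the rate of \cite[Theorem~1]{ZhengGuo} under the assumptions made there (Corollary~\ref{Cor}).
\item We extend the prediction regret bound of \cite{ZhengGuo} to unbounded regressors (Theorem~\ref{Th2}). We also treat an unknown noise law, using an estimator whose memory is not fixed (Theorem~\ref{Th3}).
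\item Our bound differs from \eqref{LW} by a weighting and a truncation. We show that no estimator can dispense with either (Theorem~\ref{Th4}).
\end{enumerate}

Section~\ref{main} states the model, the algorithm and the theorems, and Section~\ref{proofs} proves them. Section~\ref{examples} works out two examples, and Section~\ref{concl} concludes.

\section{The main results}\label{main}

\subsection{Problem formulation}

As in \cite{ZhengGuo}, the observations are
\begin{equation}\label{model}
y_{k+1}=S_k(\phi_k\T\theta+\varepsilon_{k+1}),\quad k\ge0,\qquad
S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}
\end{equation}
The regressor $\phi_k\in\R^d$ and the thresholds are observed, $\varepsilon_{k+1}$ is noise, and $\theta$ is an arbitrary unknown point of $\R^d$. The case $l_k=u_k$ is a binary sensor. We also allow $L_k=l_k=-\infty$ and $u_k=U_k=+\infty$. The aim is to estimate $\theta$ and to predict $y_{k+1}$ online.

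\subsection{Notations and assumptions}

\noindent\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x\T Qx$. We write $\E_k$ for conditional expectation given $\F_k$, where $\{\F_k\}$ is a filtration. The standard normal distribution function is $\Phi$. Constants hidden in $O(\cdot)$ may be random. Let $q(a)=\min\{1,a^2\}$, and note that
\begin{equation}\label{tri}
q(a+a')\le2q(a)+2q(a').
\end{equation}
For $x\in\R^d$, let $\pi_k(x)$ be the point of $[l_k,u_k]$ nearest to $\phi_k\T x$.

\begin{assumption}\label{A1}
The variables $\phi_k,\varepsilon_k,L_k,l_k,u_k,U_k$ are $\F_k$-measurable, with $L_k\le l_k\le u_k\le U_k$ and $L_k<U_k$. The weights $b_k\in(0,1]$ are $\F_k$-measurable and are chosen by the user (for instance, $b_k\equiv1$).
\end{assumption}

\begin{assumption}\label{A2}
The conditional distribution function $F_{k+1}$ of $\varepsilon_{k+1}$ given $\F_k$ is known, has a density $f_{k+1}$, and satisfies $F_{k+1}(0)=\frac12$. For a known constant $\kappa\in(0,1]$,
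\begin{equation}\label{hazard}
(1+|x|)f_{k+1}(x)\ge\kappa F_{k+1}(x)[1-F_{k+1}(x)]\quad\text{for a.e. }x\in\R.
\end{equation}
\end{assumption}

\begin{remark}
Condition \eqref{hazard} requires no moments, and the density need not be continuous or bounded. It holds with some $\kappa$ for the Cauchy and Student laws and for finite mixtures of centered Gaussian laws. By monotonicity of the hazard rate, it holds with $\kappa=\min\{1,2f(0)\}$ for every log-concave density $f$ with median zero.
\end{remark}

For $\tau\in[l_k,u_k]$, let $\chi_{k+1}(\tau)$ be the indicator of the observable event $\{y_{k+1}>\tau\}\cup\{y_{k+1}=U_k\}$. It equals the indicator of $\{\phi_k\T\theta+\varepsilon_{k+1}>\tau\}$ unless $\phi_k\T\theta+\varepsilon_{k+1}=u_k$. The exception has probability zero when $F_{k+1}$ is continuous.

The information in the data will be measured through
\begin{equation}\label{weights}
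\begin{gathered}
\omega_k=\min\{1-F_{k+1}(l_k-\phi_k\T\theta),\ F_{k+1}(u_k-\phi_k\T\theta)\},\\
s_k=b_k^{-1}+|\phi_k\T\theta-\pi_k(\theta)|,\qquad g_k=\phi_k/s_k,\qquad
r_n=2+\sum_{k=0}^nb_k^2\|\phi_k\|^2 .
\end{gathered}
\end{equation}
Thus $1-\omega_k$ is the larger of the two saturation probabilities, and $s_k-b_k^{-1}$ is the distance from $\phi_k\T\theta$ to the observable range. Both refer to the true parameter and are not used by the algorithm. For $b_k\equiv1$, $\log r_n$ has the order of $\log(1+\lambda_{\max}(n))$.

\subsection{Adaptive identification algorithm}

Algorithm~\ref{alg} divides time into epochs $n_j\le k<n_{j+1}$. During epoch $j$ it keeps a center $c_j$ and a matrix $Q_j$ fixed. An epoch may last forever.

\begin{algorithm}[ht]
\caption{The Two-Step Rescaled Least Absolute Deviation Algorithm}\label{alg}
Put $\rho=1/(4d)$ and $\eta=\kappa/(2000d)$. Start from $j=n_0=0$, $\bar\theta_0=c_0=\theta_0=0$, $Q_0=P_0=I$, $H=0$ and $h=0$. At each time $k\ge0$, form
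\begin{equation}\label{innov}
\tau_k=\pi_k(\bar\theta_k),\quad \xi_k=\tau_k-\phi_k\T\bar\theta_k,\quad \sigma_k=b_k^{-1}+|\xi_k|,\quad
v_{k+1}=\chi_{k+1}(\tau_k)-1+F_{k+1}(\xi_k).
\end{equation}

\textbf{Step 1} (preliminary estimate). Compute
\begin{equation}\label{step1}
\begin{gathered}
a_k=\frac{\phi_k}{\sigma_k},\qquad \psi_k=\frac{a_k}{\max\{1,\|a_k\|_{Q_j^{-1}}\}},\qquad
x_{k+1}=\bar\theta_k+\eta v_{k+1}Q_j^{-1}\psi_k,\\
H\leftarrow H+\eta^2|v_{k+1}|\psi_k\psi_k\T,\qquad h\leftarrow h+\eta^2|v_{k+1}|\psi_k\psi_k\T\bar\theta_k .
\end{gathered}
\end{equation}
If $\tr(Q_j^{-1}H)<1$ and $\|x_{k+1}-c_j\|_{Q_j}<4$, set $\bar\theta_{k+1}=x_{k+1}$. Otherwise end the epoch: set $n_{j+1}=k+1$ and
\begin{equation}\label{reset}
\bar\theta_{k+1}=c_{j+1}=(Q_j+H)^{-1}(Q_jc_j+h),\qquad Q_{j+1}=\frac{Q_j+H}{1+\rho},
\end{equation}
reset $H$ and $h$ to zero, and increase $j$ by one.

\textbf{Step 2} (final estimate). Compute
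\begin{equation}\label{step2}
P_{k+1}=P_k-\frac{|v_{k+1}|P_k\psi_k\psi_k\T P_k}{1+|v_{k+1}|\psi_k\T P_k\psi_k},\qquad
\theta_{k+1}=\theta_k+|v_{k+1}|P_{k+1}\psi_k\psi_k\T(\bar\theta_k-\theta_k).
\end{equation}
\end{algorithm}

The algorithm stores $O(d^2)$ numbers. A completed epoch has at least $4/\eta>d$ steps, so the matrix inversion in \eqref{reset} costs $O(d^2)$ operations per sample on average. The design rests on three points.

\textbf{(1) The innovation.} Inside the observable range, $v_{k+1}$ is half the sign of the residual. Outside it, $v_{k+1}$ is the corrected $\ell_1$ descent direction of \cite{ZhengGuo}. In deep saturation its conditional mean may be tiny. We therefore compare this mean with $\E_k|v_{k+1}|$, and we weight the matrix updates by $|v_{k+1}|$.

\textbf{(2) Recovery from large errors.} A bounded innovation cannot show how wrong the estimate is. If $Q_j$ grew while the estimate was far from $\theta$, the gain could die out too early. The displacement test ends such an epoch before $Q_j$ has grown much in the direction of the error. The factor $1+\rho$ then enlarges the gain.

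\textbf{(3) Recovery of forgotten information.} The same factor makes Step~1 forget weakly excited directions. Step~2 restores them by fitting all past predictions of Step~1 by least squares.

\begin{remark}
Several ingredients are borrowed. Two-step schemes for saturated data are due to \cite{ZG}. Alternating first-order phases with changes of metric is the idea of the rescaled perceptron \cite{DV}. Matrix updates driven by the realized gradient appear in \cite{HAK}, updates triggered by determinant growth in \cite{APS11}, and down-weighting by leverage in \cite{HZZG}. Step~2 follows the online-to-confidence-set conversion of \cite{APS12}. What we add is the relative drift inequality of Lemma~\ref{Ldrift}, and the self-correcting epoch rule analyzed in Lemmas~\ref{Lepoch} and~\ref{Lkey}. Together they give convergence with probability one without prior bounds.
\end{remark}

\subsection{The main theorems}

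Write $\tilde\theta_n=\theta-\theta_n$ and
\[
G_n=\sum_{k=0}^n\omega_kg_kg_k\T,\qquad
\lambda^*(n)=\lambda_{\min}\Big\{\sum_{k=0}^n\frac{\omega_k\phi_k\phi_k\T}{s_k^2+\|\phi_k\|^2}\Big\}.
\]

\begin{theorem}\label{Th1}
There is an absolute constant $K$ such that, under Assumptions~\ref{A1} and~\ref{A2}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{mainbound}
\sum_{k=0}^n\omega_k\min\{1,(g_k\T\tilde\theta_{n+1})^2\}\le\frac{Kd^3}{\kappa^2}\log r_n+O(1),\quad\text{a.s.}
\end{equation}
Consequently, the following hold almost surely.
\begin{enumerate}
\item[(i)] $\lambda^*(n)\min\{1,\|\tilde\theta_{n+1}\|^2\}=O(\log r_n)$. In particular, on the event $\{\log r_n=o(\lambda^*(n))\}$,
\[
\|\tilde\theta_{n+1}\|^2=O\Big(\frac{\log r_n}{\lambda^*(n)}\Big)\to0 .
\]
\item[(ii)] On the event that $G_n$ is eventually invertible and $\max_{k\le n}g_k\T G_n^{-1}g_k=o(1/\log r_n)$,
\[
\tilde\theta_{n+1}\T G_n\tilde\theta_{n+1}=O(\log r_n).
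\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $b_k\equiv1$. Suppose that $\phi_k$ is bounded, $\max\{l_k,-u_k\}$ is bounded above, and the noise has a fixed positive density. Then $1+\lambda^*(n)$ has the order of $\lambda_{\min}(n)$, so (i) gives \eqref{LW} under the Lai--Wei condition $\log\lambda_{\max}(n)=o(\lambda_{\min}(n))$, with no prior set.

For a binary sensor with Cauchy noise and any regressors, the Fisher information of sample $k$ is $\phi_k\phi_k\T$ times a factor of order $s_k^{-3}$. This is also the order of $\omega_k/s_k^2$. In that case $G_n$ is the accumulated conditional Fisher information, up to absolute constants.
\end{remark}

\begin{remark}
The choice $b_k^{-1}=\max\{1,\|\phi_k\|/(k+1)\}$ gives $\log r_n=O(\log n)$, and it reduces $\lambda^*(n)$ by at most a factor of three. Hence $\log n=o(\lambda^*(n))$ suffices for strong consistency, however fast the regressors grow.
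\end{remark}

The assumptions of \cite{ZhengGuo} say nothing about the far tails of the noise, so they do not imply \eqref{hazard}. The next result shows that our method covers that setting as well.

\begin{corollary}\label{Cor}
Let Assumption~\ref{A1} hold with $b_k\equiv1$ and with $\{\phi_k\}$ bounded. Let $\theta$ be interior to a known compact convex set $D$. Suppose that $C_k:=\sup_{x\in D}|\phi_k\T x|\le C$ and $\max\{l_k,-u_k\}\le M$ for some $C,M>0$. Suppose that $F_{k+1}$ is known, $F_{k+1}(0)=\frac12$, and its density is continuous with
\[
\beta:=\inf\{f_{k+1}(x):k\ge0,\ |x|\le\max\{2C,C+M\}\}>0,\quad\text{a.s.}
\]
Run Algorithm~\ref{alg} with $\kappa=1$ and with \eqref{innov} modified as follows. If $|\phi_k\T\bar\theta_k|>C_k$, take $v_{k+1}=-\sgn(\phi_k\T\bar\theta_k)$ and $\sigma_k=1$. Otherwise keep $v_{k+1}$ and take $\sigma_k^{-1}=\min\{1,\inf_{|z|\le C_k}f_{k+1}(\tau_k-z)\}$. Then the Euclidean projection $\Pi_D\theta_{n+1}$ satisfies
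\[
\|\theta-\Pi_D\theta_{n+1}\|^2=O\Big(\frac{\log(1+\lambda_{\max}(n))}{\lambda_{\min}(n)}\Big),\quad\text{a.s.}
\]
\end{corollary}

The best predictor of $y_{k+1}$ for the $\ell_1$ loss is the conditional median $S_k(\phi_k\T\theta)$. We predict with the preliminary estimate and define the regret $R_k=b_k|S_k(\phi_k\T\theta)-S_k(\phi_k\T\bar\theta_k)|$.

\begin{theorem}\label{Th2}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $L_k=l_k$ and $U_k=u_k$. Then $\sum_{k\le n}\min\{1,R_k^2\}=O(\log r_n)$ a.s. If moreover $\sup_kb_k(u_k-l_k)<\infty$, then
\[
\frac1n\sum_{k=1}^nR_k=O\Big(\sqrt{\frac{\log r_n}{n}}\Big),\quad\text{a.s.}
\]
\end{theorem}

If fixed memory is not required, samples whose median lies inside the observable range can be used without knowing the noise law.

\begin{theorem}\label{Th3}
There is an estimator $\hat\theta_n$, depending only on the observed regressors, thresholds and outputs, with the following property. Let Assumption~\ref{A1} hold. Let the $F_{k+1}$ be unknown and continuous, and suppose that for some unknown $\kappa\in(0,1]$,
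\begin{equation}\label{median}
\sgn(x)[2F_{k+1}(x)-1]\ge\kappa\min\{1,|x|\},\qquad x\in\R,\ k\ge0 .
\end{equation}
Then, with $\bar r_n=2+\sum_{k\le n}\|\phi_k\|$,
\begin{equation}\label{unknown}
\sum_{k=0}^n\min\{1,[\pi_k(\hat\theta_{n+1})-\pi_k(\theta)]^2\}=O(\log\bar r_n),\quad\text{a.s.}
\end{equation}
In particular, for each $\delta\in(0,1]$,
\begin{equation}\label{powell}
\lambda_{\min}\Big\{\sum_{k\le n:\ l_k+\delta\le\phi_k\T\theta\le u_k-\delta}\frac{\phi_k\phi_k\T}{1+\|\phi_k\|^2}\Big\}\min\{1,\|\theta-\hat\theta_{n+1}\|^2\}=O(\log\bar r_n),\quad\text{a.s.}
\end{equation}
\end{theorem}

The matrix in \eqref{powell} is of the type used by Powell \cite{Powell}, who requires it to grow linearly. Here it need only outgrow $\log\bar r_n$, and feedback is allowed.

Our last theorem concerns the form of \eqref{mainbound}. An estimator means any sequence of measurable functions of the regressors, thresholds and outputs observed so far.

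\begin{theorem}\label{Th4}
Let $d=1$, $b_k\equiv1$, and let the noise be independent $N(0,1)$.
\begin{enumerate}
\item[(i)] (The weights are needed.) There are deterministic regressors and fixed thresholds with $|\phi_k|\ge1$ and $\log r_n=O(\log n)$ for which no estimator is strongly consistent at both $\theta=1$ and $\theta=2$.
\item[(ii)] (The truncation is needed.) For every estimator $\hat\theta_n$ there are $\theta\in[0,2]$ and deterministic regressors and thresholds such that, with positive probability,
\[
\limsup_{n\to\infty}\frac{G_n(\theta-\hat\theta_{n+1})^2}{\log r_n}=\infty .
\]
\end{enumerate}
\end{theorem}

\section{Proofs of the main theorems}\label{proofs}

For $k$ in epoch $j$, put
\[
e_k=\phi_k\T(\theta-\bar\theta_k),\quad t_k=\psi_k\T(\theta-\bar\theta_k),\quad
\gamma_k=\|\psi_k\|_{Q_j^{-1}}^2\le1,\quad m_k=\E_k|v_{k+1}| .
\]
Let $\Lambda_n=d^3\kappa^{-2}\log r_n$. We write $X_n\lesssim\Lambda_n$ if $X_n\le K\Lambda_n+O(1)$ a.s.\ for some absolute constant $K$. The first two lemmas are proved in the Appendix.

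\begin{lemma}\label{Ldrift}
Under Assumptions~\ref{A1} and~\ref{A2}, the quantities in \eqref{innov} satisfy $m_k\ge\omega_k/2$ and
\begin{equation}\label{star}
\sgn(e_k)\,\E_kv_{k+1}\ge\kappa\,\frac{|e_k|}{2\sigma_k+|e_k|}\,m_k .
\end{equation}
Moreover, $m_k\ge1/4$ whenever $\pi_k(\theta)\ne\tau_k$. The two lower bounds on $m_k$ do not use \eqref{hazard}.
\end{lemma}

\begin{lemma}\label{Lmix}
Let $|v_{k+1}|\le1$ be $\F_{k+1}$-measurable and $m_k=\E_k|v_{k+1}|$.
\begin{enumerate}
\item[(i)] For adapted $p_k\in[0,1]$, we have $\sum_{k\le n}m_kp_k\le2\sum_{k\le n}|v_{k+1}|p_k+O(1)$ a.s.
\item[(ii)] Let $a_k\in\R^d$ be adapted with $\sum_{k\le n}\|a_k\|^2\le r_n$. There is an a.s.\ finite $Z$ such that, for all $n$ and all $x\in\R^d$,
\[
\sum_{k=0}^nm_kq(a_k\T x)\le8\sum_{k=0}^n|v_{k+1}|q(a_k\T x)+4\|x\|^2+2d\log r_n+Z .
\]
\end{enumerate}
\end{lemma}

The next two lemmas use only the recursions \eqref{step1}--\eqref{step2} and the following property, which holds for \eqref{innov} by Lemma~\ref{Ldrift}.

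\medskip\noindent\textbf{Property (P).} The variable $\sigma_k\ge b_k^{-1}$ is $\F_k$-measurable, $v_{k+1}\in[-1,1]$ is $\F_{k+1}$-measurable, and \eqref{star} holds.\medskip

The $n_j$ are stopping times, with $n_j=\infty$ if epoch $j$ never starts. Let $\G_j=\F_{n_j}$. On $\{n_j<\infty\}$ define
\[
V_j=1+\|\theta-c_j\|_{Q_j}^2,\qquad W_j=\eta^2\sum_{n_j\le k<n_{j+1}}|v_{k+1}|t_k^2 ,
\]
and let $\Gamma_j$ be the indicator of the event that $n_{j+1}<\infty$ and $\|x_{n_{j+1}}-c_j\|_{Q_j}\ge4$. On $\{n_j=\infty\}$ put $V_j=1$ and $W_j=\Gamma_j=0$. Then $V_j$ is $\G_j$-measurable, and $W_j,\Gamma_j$ are $\G_{j+1}$-measurable.

\begin{lemma}\label{Lepoch}
Under Assumption~\ref{A1} and Property (P), for every $j\ge0$,
\begin{gather}
W_j\le34V_j,\qquad (1+\rho)V_{j+1}\le V_j+W_j+\rho,\label{path}\\
\E[W_j\mid\G_j]\le\rho V_j/20,\qquad \E[\Gamma_j\mid\G_j]\le V_j/4.\label{mean}
\end{gather}
\end{lemma}

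\pf{Lemma~\ref{Lepoch}}
All claims are trivial if $n_j=\infty$. Let $n_j<\infty$, and write $Q=Q_j$, $c=c_j$ and $z=\|\theta-c\|_Q$. At time $k$, the trace $\tr(Q^{-1}H)$ increases by $\eta^2|v_{k+1}|\gamma_k\le1$, and $\|x_{k+1}-\bar\theta_k\|_Q\le\eta\le1$. The stopping rule therefore gives, for all $k$ in the epoch,
\begin{equation}\label{inside}
\|\bar\theta_k-c\|_Q<4,\quad \|x_{k+1}-c\|_Q\le5,\quad
\eta^2\sum_{n_j\le i<n_{j+1}}|v_{i+1}|\gamma_i\le2 .
\end{equation}
By the Cauchy--Schwarz inequality, $t_k^2\le\gamma_k(z+4)^2$. Hence $W_j\le2(z+4)^2\le34V_j$.

If $n_{j+1}=\infty$, the second inequality in \eqref{path} holds because $V_{j+1}=1$. Otherwise $c_{j+1}$ minimizes the nonnegative quadratic function
\[
x\mapsto\|x-c\|_Q^2+\eta^2\sum_{n_j\le k<n_{j+1}}|v_{k+1}|[\psi_k\T(x-\bar\theta_k)]^2 ,
\]
whose matrix is $Q+H=(1+\rho)Q_{j+1}$. Evaluating it at $\theta$ gives $(1+\rho)\|\theta-c_{j+1}\|_{Q_{j+1}}^2\le z^2+W_j$. This proves \eqref{path}. By induction, each $V_j$ is bounded by a deterministic constant, so the expectations below are finite.

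Fix $N\ge1$ and let $\nu=\min\{n_{j+1},n_j+N\}$. Since $v_{k+1}^2\le|v_{k+1}|$,
\[
\|\theta-x_{k+1}\|_Q^2\le\|\theta-\bar\theta_k\|_Q^2-2\eta v_{k+1}t_k+\eta^2|v_{k+1}|\gamma_k .
\]
We have $\bar\theta_{n_j}=c$, and $\bar\theta_k=x_k$ for $n_j<k<\nu$. Summing and using \eqref{inside}, we obtain
\begin{equation}\label{telescope}
\|\theta-x_\nu\|_Q^2+2\eta\sum_{n_j\le k<\nu}v_{k+1}t_k\le z^2+2 .
\end{equation}
The number $t_k$ has the sign of $e_k$, and $|t_k|\le\min\{|e_k|/\sigma_k,\ z+4\}$. So \eqref{star} yields
\[
t_k\E_kv_{k+1}\ge\frac{\kappa m_kt_k^2}{2+|t_k|}\ge\frac{\kappa m_kt_k^2}{z+6}.
\]
The event $\{n_j\le k<\nu\}$ belongs to $\F_k$, and the sum in \eqref{telescope} has at most $N$ bounded terms. Conditioning on $\G_j$ gives
\begin{equation}\label{energy}
\E\big[\|\theta-x_\nu\|_Q^2\mid\G_j\big]+\frac{2\eta\kappa}{z+6}\,\E\Big[\sum_{n_j\le k<\nu}|v_{k+1}|t_k^2\,\Big|\,\G_j\Big]\le z^2+2 .
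\end{equation}
By \eqref{inside}, $\|\theta-x_\nu\|_Q^2\ge z^2-10z$. Insert this in \eqref{energy} and let $N\to\infty$. Monotone convergence gives
\[
\E[W_j\mid\G_j]\le\frac\eta\kappa(z+6)(5z+1)\le\frac{22\eta}{\kappa}V_j\le\frac{\rho}{20}V_j .
\]
Dropping the second term of \eqref{energy} instead, we get
\[
\E[\|x_\nu-c\|_Q^2\mid\G_j]\le2z^2+2(z^2+2)=4V_j .
\]
On $\{\Gamma_j=1,\ n_{j+1}\le n_j+N\}$ we have $\|x_\nu-c\|_Q^2\ge16$. Markov's inequality and $N\to\infty$ complete the proof of \eqref{mean}.
\done

\begin{lemma}\label{Lkey}
Under Assumption~\ref{A1} and Property (P),
\begin{equation}\label{key}
\sum_{k=0}^nm_k\,q(a_k\T\tilde\theta_{n+1})+\sum_{k=0}^nm_k\,q(e_k/\sigma_k)\lesssim\Lambda_n .
\end{equation}
\end{lemma}

\pf{Lemma~\ref{Lkey}}
We first bound averages over epochs. By Lemma~\ref{Lepoch},
\[
\E(V_j+W_j)^2\le\E[V_j^2+36V_jW_j]\le(1+1.8\rho)\,\E V_j^2 .
\]
Minkowski's inequality and \eqref{path} now give
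\[
(1+\rho)\|V_{j+1}\|_{L^2}\le(1+0.9\rho)\|V_j\|_{L^2}+\rho .
\]
Hence $\|V_j\|_{L^2}\le\max\{V_0,10\}$ for all $j$. The martingale differences $W_j-\E[W_j\mid\G_j]$ and $\Gamma_j-\E[\Gamma_j\mid\G_j]$ are therefore bounded in $L^2$. By the strong law for martingales, their sums over $j<J$ are $o(J)$ a.s. Summing \eqref{path} and using \eqref{mean},
\[
\rho\sum_{j<J}V_j\le(1+\rho)V_0+\rho J+\sum_{j<J}W_j\le\rho J+\frac{\rho}{20}\sum_{j<J}V_j+o(J).
\]
It follows that, almost surely,
\begin{equation}\label{averages}
\sum_{j<J}V_j\le\tfrac{20}{19}J+o(J),\qquad\sum_{j<J}W_j\le\tfrac{\rho}{19}J+o(J),\qquad\sum_{j<J}\Gamma_j\le\tfrac5{19}J+o(J).
\end{equation}

Next we count the epochs. If epoch $j$ ends with $\Gamma_j=0$, then $\tr(Q_j^{-1}H)\ge1$ at its end, so $\det(I+Q_j^{-1}H)\ge2$. Since $d\log(1+\rho)\le\frac14$, every completed epoch satisfies
\[
\log\det Q_{j+1}-\log\det Q_j\ge(1-\Gamma_j)\log2-\tfrac14 .
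\]
Note that $\frac{14}{19}\log2>\frac12$. If there are infinitely many epochs, \eqref{averages} thus gives $\log\det Q_J\ge J/4$ for all large $J$. Let $J(n)$ be the index of the epoch containing time $n$. Since $\|\psi_k\|\le b_k\|\phi_k\|$, we have $Q_{J(n)}\le r_nI$. Whether or not the number of epochs is finite, we conclude that
\[
J(n)\le4d\log r_n+O(1),\quad\text{a.s.}
\]
Together with \eqref{averages} and \eqref{inside}, this gives
\begin{equation}\label{twosums}
\sum_{k=0}^n|v_{k+1}|(t_k^2+\gamma_k)\le\eta^{-2}\sum_{j\le J(n)}(W_j+2)\lesssim\Lambda_n .
\end{equation}

We turn to Step~2. The recursion \eqref{step2} is equivalent to
\[
P_{k+1}^{-1}=P_k^{-1}+|v_{k+1}|\psi_k\psi_k\T,\qquad
P_{k+1}^{-1}\theta_{k+1}=P_k^{-1}\theta_k+|v_{k+1}|\psi_k\psi_k\T\bar\theta_k .
\]
So $\theta_{n+1}$ minimizes $\|x\|^2+\sum_{k\le n}|v_{k+1}|[\psi_k\T(x-\bar\theta_k)]^2$, a nonnegative quadratic function with matrix $P_{n+1}^{-1}$. Evaluating it at $\theta$ gives
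\begin{equation}\label{ls}
\|\tilde\theta_{n+1}\|^2+\sum_{k=0}^n|v_{k+1}|(\psi_k\T\tilde\theta_{n+1})^2\le\|\theta\|^2+\sum_{k=0}^n|v_{k+1}|t_k^2\lesssim\Lambda_n .
\end{equation}
For each $k$, either $\psi_k=a_k$ or $\gamma_k=1$. In both cases $q(a_k\T x)\le(\psi_k\T x)^2+\gamma_k$ for all $x$. Take $x=\tilde\theta_{n+1}$ and $x=\theta-\bar\theta_k$, and use \eqref{twosums} and \eqref{ls}:
\[
\sum_{k=0}^n|v_{k+1}|\,q(a_k\T\tilde\theta_{n+1})+\sum_{k=0}^n|v_{k+1}|\,q(e_k/\sigma_k)\lesssim\Lambda_n .
\]
Apply Lemma~\ref{Lmix}(i) to the second sum. Apply Lemma~\ref{Lmix}(ii) with $x=\tilde\theta_{n+1}$ to the first, noting that $\|\tilde\theta_{n+1}\|^2\lesssim\Lambda_n$ by \eqref{ls}. This proves \eqref{key}.
\done

\pf{Theorem~\ref{Th1}}
Distance to an interval is 1-Lipschitz, so $|s_k-\sigma_k|\le|e_k|$. If $|e_k|\le\sigma_k/2$, then $s_k\ge\sigma_k/2$ and $q(g_k\T x)\le4q(a_k\T x)$. Otherwise $q(g_k\T x)\le1\le4q(e_k/\sigma_k)$. Since $\omega_k\le2m_k$, for all $x$ we have
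\[
\omega_kq(g_k\T x)\le8m_k[q(a_k\T x)+q(e_k/\sigma_k)] .
\]
Thus \eqref{mainbound} follows from Lemma~\ref{Lkey}.

Because $q(a)=a^2/\max\{1,a^2\}$, any $g,x\in\R^d$ satisfy
\begin{equation}\label{normalize}
q(g\T x)\ge\frac{(g\T x)^2}{(1+\|g\|^2)\max\{1,\|x\|^2\}} .
\end{equation}
The left side of \eqref{mainbound} is therefore at least $\lambda^*(n)\min\{1,\|\tilde\theta_{n+1}\|^2\}$, which proves (i).

For (ii), let $\delta_n=\max_{k\le n}g_k\T G_n^{-1}g_k$. Then $(g_k\T x)^2\le\delta_n\|x\|_{G_n}^2$ for $k\le n$. In the same way, the left side of \eqref{mainbound} is at least $\min\{\|\tilde\theta_{n+1}\|_{G_n}^2,1/\delta_n\}$. Since $\delta_n\log r_n\to0$, the minimum is eventually attained by the first term.
\done

\pf{Corollary~\ref{Cor}}
We check Property (P) with $\kappa=1$. If $|\phi_k\T\bar\theta_k|>C_k$, then $v_{k+1}=\sgn(e_k)$ and $m_k=1$, so \eqref{star} holds. Otherwise $\phi_k\T\bar\theta_k$ and $\phi_k\T\theta$ both lie in $[-C_k,C_k]$, and
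\[
\sgn(e_k)\E_kv_{k+1}=|F_{k+1}(\tau_k-\phi_k\T\bar\theta_k)-F_{k+1}(\tau_k-\phi_k\T\theta)|\ge|e_k|/\sigma_k .
\]
This implies \eqref{star} because $m_k\le1$. In this case $|\tau_k|\le\max\{C,M\}$, so $\sigma_k\le\max\{1,1/\beta\}$.

Since $\theta$ is interior to $D$, we have $(1+\delta)\theta\in D$ for some $\delta>0$. Hence $|\phi_k\T\theta|\le C':=C/(1+\delta)$. Integrating the density over $\pm[M+C',M+C]$ gives $\omega_k\ge\beta(C-C')$. By Lemma~\ref{Ldrift}, $\inf_km_k>0$. As $\phi_k$ and $\sigma_k$ are bounded, Lemma~\ref{Lkey} and \eqref{normalize} give
\[
\lambda_{\min}(n)\min\{1,\|\tilde\theta_{n+1}\|^2\}=O(\log r_n).
\]
Finally, $\|\theta-\Pi_D\theta_{n+1}\|\le\min\{\operatorname{diam}D,\|\tilde\theta_{n+1}\|\}$.
\done

\pf{Theorem~\ref{Th2}}
Here $R_k=b_k\Delta_k$ with $\Delta_k=|\pi_k(\theta)-\tau_k|$. If $\Delta_k>0$, the points $\phi_k\T\bar\theta_k,\ \tau_k,\ \pi_k(\theta),\ \phi_k\T\theta$ lie on the line in this order or in the reverse order. Hence
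\[
\frac{|e_k|}{\sigma_k}\ge\frac{|\xi_k|+\Delta_k}{|\xi_k|+b_k^{-1}}\ge\min\{1,R_k\},
\]
and $m_k\ge1/4$ by Lemma~\ref{Ldrift}. So $q(R_k)\le4m_kq(e_k/\sigma_k)$ for every $k$, and Lemma~\ref{Lkey} gives the first claim. Under the additional hypothesis $R_k$ is bounded, and the second claim follows from the Cauchy--Schwarz inequality.
\done

\pf{Theorem~\ref{Th3}}
We replace Step~1 by a form of probabilistic bisection \cite{Horstein}, with a prior on learning rates as in \cite{KvE}. Let $\langle a\rangle=\max\{-1,\min\{1,a\}\}$, so that $\langle a\rangle^2=q(a)$. Let $\mu_0$ be the law of a pair $(x,\alpha)$, where $x\sim N(0,I_d)$ and, independently, $\alpha=2^{-i}$ with probability $2^{-i}$ for $i\ge1$.

Given a probability measure $\mu_k$, let $\tau_k$ now denote the smallest zero in $[l_k,u_k]$ of
\[
\tau\mapsto\int\alpha\langle\pi_k(x)-\tau\rangle\,d\mu_k .
\]
This function is continuous, nonnegative at $l_k$ and nonpositive at $u_k$, with strict signs in the limit at an infinite endpoint. So $\tau_k$ exists. Put $w_{k+1}=2\chi_{k+1}(\tau_k)-1$ and
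\[
d\mu_{k+1}=\big(1+\alpha w_{k+1}\langle\pi_k(x)-\tau_k\rangle\big)\,d\mu_k .
\]
By the choice of $\tau_k$, this is again a probability measure. Let $\hat\theta_{n+1}$ be the lexicographically smallest minimizer of the continuous coercive function $\|x\|^2+\sum_{k\le n}q(\pi_k(x)-\tau_k)$.

For the analysis, fix $\alpha=2^{-i}\le\kappa/2$. Set $p_k=\langle\pi_k(\theta)-\tau_k\rangle$ and $Y_n=\prod_{k\le n}(1+\alpha w_{k+1}p_k)$. The maps $a\mapsto\log(1\pm\alpha a)$ are 1-Lipschitz on $[-1,1]$. Hence $d\mu_{n+1}/d\mu_0\ge e^{-1}Y_n$ at every $(x,\alpha)$ with $\|x-\theta\|\le1/\bar r_n$. This set has $\mu_0$-measure at least $c\,\bar r_n^{-d}$, with $c>0$ independent of $n$. As $\mu_{n+1}$ has mass one,
\begin{equation}\label{Yupper}
\log Y_n\le d\log\bar r_n+O(1).
\end{equation}

Since $\tau_k\in[l_k,u_k]$, the number $p_k$ is zero or has the sign of $\phi_k\T\theta-\tau_k$, and $|p_k|\le\min\{1,|\phi_k\T\theta-\tau_k|\}$. Also $\E_kw_{k+1}=1-2F_{k+1}(\tau_k-\phi_k\T\theta)$. By \eqref{median}, $p_k\E_kw_{k+1}\ge\kappa p_k^2\ge2\alpha p_k^2$. Therefore
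\[
\E_k\frac1{1+\alpha w_{k+1}p_k}=\frac{1-\alpha p_k\E_kw_{k+1}}{1-\alpha^2p_k^2}\le\frac{1-2\alpha^2p_k^2}{1-\alpha^2p_k^2}\le\exp(-\alpha^2p_k^2).
\]
So $Y_n^{-1}\exp(\alpha^2\sum_{k\le n}p_k^2)$ is a nonnegative supermartingale, and it is a.s.\ bounded. With \eqref{Yupper}, this gives $\sum_{k\le n}p_k^2=O(\log\bar r_n)$. By \eqref{tri} and the definition of $\hat\theta_{n+1}$,
\[
\sum_{k=0}^nq\big(\pi_k(\hat\theta_{n+1})-\pi_k(\theta)\big)\le2\|\theta\|^2+4\sum_{k=0}^np_k^2 ,
\]
which proves \eqref{unknown}. If $l_k+\delta\le\phi_k\T\theta\le u_k-\delta$, then $q(\pi_k(x)-\pi_k(\theta))\ge\delta^2q(\phi_k\T(x-\theta))$ for all $x$. Now \eqref{powell} follows from \eqref{normalize}.
\done

\pf{Theorem~\ref{Th4}}
(i) Take $\phi_k=k+1$, $L_k=l_k=-1$ and $u_k=U_k=1$. For $\theta\in\{1,2\}$, all outputs equal $1$ with probability $\prod_{i\ge1}\Phi(i\theta-1)>0$. On this data sequence an estimator cannot converge to both $1$ and $2$.

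(ii) Given digits $\iota_i\in\{0,1\}$, let $\theta=\sum_{i\ge1}\iota_i/i!$ and $\vartheta_j=\sum_{1\le i<j}\iota_i/i!$. Stage $j\ge1$ consists of the times $k=2j-2$ and $k=2j-1$. At both, take $\phi_k=(j+1)!$ and a binary sensor with $l_k=u_k$, $L_k=l_k-1$ and $U_k=u_k+1$. The two thresholds are $(j+1)!\,\vartheta_j$ and $(j+1)!\,(\vartheta_j+1/j!)$. The corresponding values of $\phi_k\T\theta-l_k$ are
\[
(j+1)\iota_j+\varsigma_j\ge0\quad\text{and}\quad(j+1)(\iota_j-1)+\varsigma_j\le2,\qquad
\varsigma_j=(j+1)!\sum_{i>j}\frac{\iota_i}{i!}\in[0,2].
\]
One of these two values equals $\varsigma_j$. Hence $G_{2j-1}\ge\Phi(-2)[(j+1)!]^2/9$, while $\log r_{2j-1}=O(j\log j)$. Moreover, whatever the digits, stage $j$ produces the outputs (high, low) with probability at least $\Phi(-2)/2$, independently of earlier stages.

Now flip $\iota_j$. This moves $\theta$ by $1/j!$ and leaves the regressors and thresholds of stages $1,\dots,j$ unchanged. The mean vector of the unsaturated outputs of stages $1,\dots,j-1$ moves by a vector of squared length
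\[
2\sum_{i<j}\Big[\frac{(i+1)!}{j!}\Big]^2\le2\sum_{i\ge0}4^{-i}<4 .
\]
Call one minus the total variation distance the overlap of two laws. The two laws of the outputs of stages $1,\dots,j-1$ have overlap at least $2\Phi(-1)$. The two laws of all data through stage $j$ thus have overlap at least $p=\Phi(-1)\Phi(-2)$. So the probabilities of $A_j=\{|\theta-\hat\theta_{2j}|\ge1/(2\,j!)\}$ in the two systems sum to at least $p$.

Draw the digits independently and uniformly. Then $\mathbb P(A_j)\ge p/2$ for every $j$, so infinitely many $A_j$ occur with probability at least $p/2$. By Fubini's theorem, the same is true for some fixed digit sequence. On $A_j$ we have $G_{2j-1}(\theta-\hat\theta_{2j})^2\ge\Phi(-2)(j+1)^2/36$, and the claim follows.
\done

\section{Examples}\label{examples}

Both examples have unbounded regressors and lie outside the scope of \cite{ZZG,ZG,ZhengGuo,LSZZ}. We take $b_k\equiv1$.

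\subsection{Censored autoregression with Cauchy noise}

Let $y_{k+1}=\max\{0,\theta^{(1)}+\theta^{(2)}y_k+\varepsilon_{k+1}\}$, with $|\theta^{(2)}|<1$ and independent standard Cauchy noise. The recursion is a contraction, so it has a stationary ergodic solution with $\E y_k^{1/2}<\infty$. Consider this solution, with $\phi_k=(1,y_k)\T$. The Borel--Cantelli lemma gives $y_k=O(k^2)$, so $\log r_n=O(\log n)$. Since $\omega_k>0$ and $y_k$ is not constant, the ergodic theorem shows that $\lambda^*(n)/n$ has a positive limit. By Theorem~\ref{Th1}(i),
\[
\|\tilde\theta_n\|^2=O(n^{-1}\log n),\quad\text{a.s.},
\]
although the regressors have no finite mean.

\subsection{Growing regressors and a fixed sensor}

Let $d\ge2$, $\theta\ne0$ and $\phi_k=k^\alpha\zeta_k$ with $0<\alpha<1$. Let the variables $\zeta_k\sim N(0,I_d)$ and $\varepsilon_k\sim N(0,1)$ all be independent. The observable range is a fixed bounded interval containing $0$, possibly a single point. The proportion of saturated samples then tends to one.

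Write $\tilde\theta_{n+1}=p_n\theta+p_n^\perp$ with $p_n^\perp\perp\theta$, and let $\zeta_k^\perp$ be the component of $\zeta_k$ orthogonal to $\theta$. For $n/2<k\le n$, put
\[
X_{n,k}=\big(\phi_k\T\theta,\ (k/n)^\alpha\zeta_k^\perp\big)\in\R\times\theta^\perp,\qquad
B_k=\{|\phi_k\T\theta|\le1,\ \|\zeta_k^\perp\|\le1\}.
\]
Then $\phi_k\T\tilde\theta_{n+1}$ is the inner product of $X_{n,k}$ with $(p_n,n^\alpha p_n^\perp)$. On $B_k$ we have $\|X_{n,k}\|^2\le2$, $s_k\le2$ and $\omega_k\ge\Phi(-1)$.

The two blocks of $X_{n,k}$ are independent and symmetric, and the density of the first is of order $n^{-\alpha}$ on $[-1,1]$. So $\mathbb P(B_k)=O(n^{-\alpha})$ and $\E[X_{n,k}X_{n,k}\T\mathrm I_{B_k}]\ge cn^{-\alpha}I$ for some $c>0$. Apply Bernstein's inequality to each entry, and then the Borel--Cantelli lemma. Almost surely, for large $n$,
\[
\sum_{n/2<k\le n}X_{n,k}X_{n,k}\T\mathrm I_{B_k}\ge\tfrac c4\,n^{1-\alpha}I .
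\]
Since $\log r_n=O(\log n)$, \eqref{mainbound} and \eqref{normalize} give
\[
p_n^2=O\Big(\frac{\log n}{n^{1-\alpha}}\Big),\qquad\|p_n^\perp\|^2=O\Big(\frac{\log n}{n^{1+\alpha}}\Big),\quad\text{a.s.}
\]
For $\alpha=\frac12$ the errors are $n^{-1/4}$ and $n^{-3/4}$, up to logarithms. These are the two rates that Park and Phillips \cite{PP} found for offline maximum likelihood with integrated regressors.

A bound in terms of normalized regressors would not suffice here. For $d\ge4$ we have $\E[\omega_k(\phi_k\T\theta)^2/\|\phi_k\|^2]=O(k^{-3\alpha})$, so $\lambda^*(n)$ stays bounded when $\alpha>\frac13$. In that range even consistency relies on the full bound \eqref{mainbound}.

\section{Conclusion}\label{concl}

We have shown that recursive $\ell_1$-based identification from saturated observations needs neither bounded regressors nor a prior parameter set. An algorithm of fixed memory satisfies a bound of Lai--Wei type in which each sample is weighted by its true depth of saturation, and neither the weighting nor the truncation can be dropped.

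Our step size was chosen to keep the proof short. It is very conservative, and we make no claim about performance on small samples. We also do not obtain the asymptotic efficiency known for bounded regressors \cite{ZGeff,LSZZ}. It remains open whether the factor $d^3$ can be reduced, and whether the bound of Theorem~\ref{Th3} can be attained with fixed memory.

\appendices
\section{}

\pf{Lemma~\ref{Ldrift}}
Write $F=F_{k+1}$, $p=F(\xi_k)$ and $p'=F(\xi_k-e_k)=F(\tau_k-\phi_k\T\theta)$. Given $\F_k$, the innovation $v_{k+1}$ equals $p$ with probability $1-p'$, and $p-1$ with probability $p'$. With $A=p(1-p')$ and $B=p'(1-p)$, this gives
\[
\E_kv_{k+1}=A-B=p-p',\qquad m_k=A+B .
\]

If $\xi_k=0$, then $p=\frac12$ and $m_k=\frac12$. If $\xi_k>0$, then $\tau_k=l_k$ and $p\ge\frac12$, so
\[
m_k\ge A\ge\tfrac12[1-F(l_k-\phi_k\T\theta)] .
\]
This is at least $\omega_k/2$. It is at least $\frac14$ if $\pi_k(\theta)\ne l_k$, since then $\phi_k\T\theta>l_k$. If $\xi_k<0$, then $\tau_k=u_k$ and $m_k\ge B\ge\frac12F(u_k-\phi_k\T\theta)$, and the same conclusions follow.

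For \eqref{star}, let $e_k>0$. The case $e_k<0$ is symmetric, and the case $e_k=0$ is trivial. Put $a=e_k/\sigma_k$. We claim that $A\ge(1+a)^\kappa B$. This is clear if $B=0$. Otherwise $0<p'\le p<1$, and \eqref{hazard} together with $1+|\xi_k|\le\sigma_k$ gives
\[
\log\frac AB=\int_{\xi_k-e_k}^{\xi_k}\frac{f_{k+1}(x)\,dx}{F(x)[1-F(x)]}\ge\kappa\int_0^{e_k}\frac{dt}{\sigma_k+t}=\kappa\log(1+a).
\]
The claim, the concavity of $\tanh$ on $[0,\infty)$, and $\kappa\le1$ imply
\[
A-B\ge\tanh\Big(\frac\kappa2\log(1+a)\Big)m_k\ge\kappa\tanh\Big(\frac12\log(1+a)\Big)m_k=\frac{\kappa a}{2+a}\,m_k .
\]
This is \eqref{star}.
\done

\pf{Lemma~\ref{Lmix}}
For $y\in[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\E_k\exp(-|v_{k+1}|p_k)\le\exp(-m_kp_k/2)$, and
\[
\exp\Big(\sum_{k\le n}\big(\tfrac12m_k-|v_{k+1}|\big)p_k\Big)
\]
is a nonnegative supermartingale. It is a.s.\ bounded, which proves (i).

For (ii) we use the method of mixtures (see, e.g., \cite{APS11}). Let $M_n(x')$ be the supermartingale above with $p_k=q(a_k\T x')$. Its integral $M_n$ with respect to the law $N(0,I_d)$ of $x'$ is again a nonnegative supermartingale, so $\sup_nM_n<\infty$ a.s.

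Fix $n$ and $x$, and let $\|x'-x\|\le r_n^{-1/2}$. By \eqref{tri},
\[
\tfrac12q(a_k\T x)-\frac{\|a_k\|^2}{r_n}\le q(a_k\T x')\le2q(a_k\T x)+\frac{2\|a_k\|^2}{r_n}.
\]
The ball of such $x'$ has Gaussian measure at least $c_dr_n^{-d/2}\exp(-\|x\|^2)$, where $c_d>0$ depends only on $d$. Therefore
\[
\log M_n\ge\frac14\sum_{k\le n}m_kq(a_k\T x)-2\sum_{k\le n}|v_{k+1}|q(a_k\T x)-\frac52-\|x\|^2-\frac d2\log r_n+\log c_d .
\]
This proves (ii) with $Z=10+4\log(\sup_nM_n/c_d)$.
\done

\end{document}
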